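# Exact Distances Between Solutions of a Random Discrepancy CSP with Non-Uniform Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Kızıldağ's random constraint satisfaction problem (CSP), in which $\sigma\in\{-1,1\}^n$ must satisfy $d$ Gaussian constraints $|\langle\sigma,X_i\rangle|\le\sqrt n\,2^{-c_in}$. Its solutions are known to be linearly far apart when the load $\|c\|_1$ exceeds $1/2$, and the expected number of pairs suggests that arbitrarily close solutions exist below $1/2$. For $d=o(n/\log n)$, we determine the limiting normalized minimum distance at every load in $(0,1)$. It is always positive, and the expected number of pairs predicts it correctly only from load $0.829\ldots$ onward. For $d=o(n)$, we find the sharp threshold of every nondegenerate pattern formed by a fixed number of solutions. For load at most $4/5$ and $d/n$ at most a small constant, we compute the probability that any given distance occurs, up to an absolute constant factor. This gives the exact threshold of the single-instance pairwise overlap gap in the symmetric binary perceptron at every sufficiently small margin $\kappa$. The threshold has order $\kappa^2\log(1/\kappa)$, whereas its first moment estimate has order $1/\log(1/\kappa)$. With non-uniform margins, we construct models with arbitrarily many gaps.**

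## I. Introduction

Given independent standard Gaussian vectors $X_1,\dots,X_d\in\mathbb R^n$, the random vector balancing problem asks for a $\sigma\in\Sigma_n\triangleq\{-1,1\}^n$ that makes every $|\langle\sigma,X_i\rangle|$ small. The case $d=1$ is number partitioning [2], and the optimal value is also known for $d=o(n)$ [3], [4]. When $d\sim\alpha n$ and all tolerances equal $\kappa\sqrt n$, one obtains the symmetric binary perceptron (SBP) [5].

Motivated by randomized controlled trials (RCTs), Kızıldağ [1] gave constraint $i$ its own tolerance $\sqrt n\,2^{-c_in}$. For fixed $d$, he located the satisfiability threshold at $\|c\|_1=1$ and computed the distance between the solution spaces of independent instances. He also showed that distinct solutions are $\Omega(n)$ apart if $\|c\|_1>1/2$. For $\|c\|_1<1/2$ and any $\beta>0$, the expected number of pairs within distance $\beta n$ is exponentially large. The first problem in [1, Section IV] is to prove that pairs at every distance $\beta n$ then exist.

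A missing range of distances is called an *overlap gap*. For $d=1$, Gamarnik and Kızıldağ [6] proved gaps for pairs and for $m$-tuples by computing their expected number. Mallarapu and Sellke [7, Lemma 2.12] took a union bound over the coordinates on which two solutions differ. They excluded distance $k$ at tolerance $2^{-E}$ when $E\gg k\log n$. Distances from a planted or typical solution are studied in [8]–[10]. None of these results determines the distance between the closest two solutions.

For the SBP, Baldassi, Della Vecchia, Lucibello, and Zecchina [11] bounded the threshold for pairs at a given distance by the first and second moment methods. At $\kappa=1$, their bounds agree numerically for some distances. Gamarnik, Kızıldağ, Perkins, and Xu [12] proved a gap for $m$-tuples, with $m$ large, at densities of order $\kappa^2\log(1/\kappa)$. The same scale appears in [13]. Recently, Malatesta and Perrupato [14] predicted the true thresholds by the replica method. Their ansatz assumes that all overlaps between the members of two different tuples are equal. The effect studied here comes from pairs that share their difference, and these violate that assumption.

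In this paper, we show that the statement proposed in [1] is false, and we determine the exact minimum distance. We deduce this from a threshold theorem for general patterns, and then treat pairs in the proportional regime. Three ideas are borrowed.

- The union bound over differences is that of [7]. Evaluated with an entropy estimate, it already gives linear separation, so our main contribution is the matching existence results.
- The criterion in Theorem 2 is a real analogue of the criterion of Mosheiff, Resch, Ron-Zewi, Silas, and Wootters [15] for random linear codes.
- Our use of Talagrand's inequality follows Altschuler [16].

Section II describes the model and Section III states the results. Section IV lists open questions, and Section V contains the proofs.

**Notation.** We write $d_H$ for Hamming distance, $H$ for entropy in bits, $h$ for binary entropy, and $\log$ for the natural logarithm. For $Z\sim\mathcal N(0,1)$, set
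$$p(K)\triangleq\mathbb P[|Z|\le K],\qquad \ell(K)\triangleq-\log_2p(K),\qquad g(\beta)\triangleq h(\beta)+\beta .$$
The orthogonal projection onto a subspace $V$ is $P_V$, and $e_1,e_2,\dots$ is the standard basis. The centered Gaussian measure with covariance $Q$ is $\gamma_Q$. "W.h.p." means with probability tending to one as $n\to\infty$.

## II. Model and Motivation

**Definition 1.** *Let $X_1,\dots,X_d\sim\mathcal N(0,I_n)$ be independent. Given margins $\boldsymbol\kappa\in(0,\infty]^d$, call $x\in\mathbb R^n$ feasible if $|\langle x,X_i\rangle|\le\kappa_i\sqrt n$ for all $i$. Let $\mathcal F(\boldsymbol\kappa)$ be the set of feasible points of $\Sigma_n$. Define $c_i\ge0$ by $2^{-c_in}=\min\{1,\kappa_i\}$, and call $\|c\|_1$ the load.*

Both $d$ and $\boldsymbol\kappa$ may depend on $n$. Fixing $d$ and $c$ gives the model of [1]. Let $\mathcal E_k$ be the event that two solutions lie at distance exactly $k$. Since $\mathcal F=-\mathcal F$, we have $\mathcal E_k=\mathcal E_{n-k}$.

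*a) Concealment in RCTs:* A solution assigns $n$ participants to two groups while balancing $d$ covariates. Suppose the number of concealed assignments is smaller than the minimum distance of $\mathcal F$. Then the covariates and the revealed assignments determine the concealed ones, whichever valid design was used. The minimum distance marks exactly where this guarantee ends.

*b) Why counting pairs can mislead:* Given solutions $\sigma,\sigma'$ at distance $k=\beta n$, put
$$u=\frac{\sigma+\sigma'}2,\qquad v=\frac{\sigma-\sigma'}2. \tag{1}$$
Both vectors are feasible. The vector $v$ belongs to the set $\mathcal T_{n,k}$ of points of $\{-1,0,1\}^n$ with exactly $k$ nonzero entries. This set has only $2^{ng(\beta)+o(n)}$ elements, so for small $\beta$ it may contain no feasible point. On the rare instances where it does, a single $v$ can produce exponentially many pairs.

## III. Main Results

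### A. Solution Space Geometry: The Exact Minimum Distance

The function
$$f(\beta)\triangleq\min\Big\{g(\beta),\ \frac{1+h(\beta)}2\Big\}$$
is an increasing bijection from $[0,\frac12]$ to $[0,1]$. Let $\beta^*(s)\triangleq f^{-1}(s)$.

**Theorem 1.** *Let $d=o(n/\log n)$ and $\|c\|_1\to s\in(0,1)$. Then*
$$\min_{\sigma,\sigma'\in\mathcal F,\ \sigma\ne\sigma'}\frac{d_H(\sigma,\sigma')}n\longrightarrow\beta^*(s)\quad\text{in probability.}$$
*Moreover, $\mathcal E_k$ holds w.h.p. whenever $k/n\to\beta\in(\beta^*(s),1-\beta^*(s))$.*

Let $\beta_0\approx0.1705$ be the root of $h(\beta)=1-2\beta$ in $(0,\frac12)$, and let $s_0\triangleq1-\beta_0\approx0.8295$. Then $\beta^*=\beta^*(s)$ solves
$$h(\beta^*)+\beta^*=s\quad\text{if }s\le s_0,\qquad\qquad 1+h(\beta^*)=2s\quad\text{if }s\ge s_0 .$$
Thus solutions are isolated at every positive load. There is no transition at $s=\frac12$, where $\beta^*\approx0.084$. The bound in the proof of [1, Theorem 3(a)] is optimal exactly when $s\ge s_0$.

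**Proof Idea.** The lower bound takes the better of two union bounds, one over pairs and one over differences. Existence follows from the next theorem.

### B. Existence of Patterns: A Sharp Phase Transition

View an $m$-tuple of points of $\Sigma_n$ as an $m\times n$ matrix $A$. Its *pattern* is the law of a uniformly chosen column of $A$, multiplied by an independent uniform sign. For $m=2$, the pattern carries the same information as the Hamming distance.

Let $\mu$ be a law on $\Sigma_m$, and let $\xi\sim\mu$. Call $\mu$ *nondegenerate* if its support spans $\mathbb R^m$. For a subspace $V\subseteq\mathbb R^m$, set $H_\mu(V)\triangleq H(P_V\xi)$.

Member $a$ of the tuple may have its own margins $\boldsymbol\kappa^a$, with exponents $c_i^a$. Call $S\subseteq[m]$ a *basis for $V$* if $(P_Ve_a)_{a\in S}$ is a basis of $V$. Define
$$\operatorname{cost}_n(V)\triangleq\sum_{i\le d}\ \min_{S\text{ basis for }V}\ \sum_{a\in S}c_i^a,\qquad \Delta_n\triangleq\min_{V\ne\{0\}}\big(H_\mu(V)-\operatorname{cost}_n(V)\big).$$

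**Theorem 2.** *Fix $m$ and let $d=o(n)$. Let $\mu_n$ be patterns of $m$-tuples in $\Sigma_n$ that converge to a nondegenerate $\mu$. Let $T$ count the tuples in $\mathcal F(\boldsymbol\kappa^1)\times\dots\times\mathcal F(\boldsymbol\kappa^m)$ with pattern $\mu_n$.*

(a) *If $\limsup\Delta_n<0$, then $\mathbb P[T\ge1]\le e^{-\Omega(n)}$.*

(b) *If $\liminf\Delta_n>0$, then $\mathbb E[T^2]=(1+o(1))\mathbb E[T]^2$. In particular, $T\ge1$ w.h.p.*

When all members have the same margins, $\operatorname{cost}_n(V)=\|c\|_1\dim V$. The pattern then has the sharp threshold
$$\|c\|_1=\min_{V\neq\{0\}}\frac{H_\mu(V)}{\dim V}.$$
The usual first moment tests only $V=\mathbb R^m$.

Taking $m=1$ recovers [1, Theorem 1]. The threshold in [1, Theorem 2] arises by stacking two instances and giving each member infinite margins on the other's constraints.

For the equidistant tuples considered in [6], three subspaces suffice. For $m\ge2$ and $\beta\in(0,\frac12]$, let
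$$s_m(\beta)\triangleq\max_\mu\ \min\Big\{\frac{H(\xi)}m,\ \frac{H(\xi_1-\xi_m,\dots,\xi_{m-1}-\xi_m)}{m-1},\ H(\xi_1+\dots+\xi_m)\Big\}.$$
The maximum is over laws that are invariant under negation and coordinate permutations and have $\mathbb P[\xi_1\ne\xi_2]=\beta$.

**Corollary 1.** *Fix $m$ and $\beta$, and let $d=o(n)$ and $\|c\|_1\to s$. Consider $m$-tuples of solutions whose pairwise distances all lie in $[(\beta-\epsilon)n,(\beta+\epsilon)n]$. If $s<s_m(\beta)$, they exist w.h.p. for every $\epsilon>0$. If $s>s_m(\beta)$, then for some $\epsilon>0$ there are w.h.p. none.*

**Proof Idea.** Two tuples make a large contribution to $\mathbb E[T^2]$ only if their row spaces nearly intersect. A shared subspace $V$ increases the joint probability by at most $2^{n\operatorname{cost}_n(V)+o(n)}$. Sharing it has probability at most $2^{-nH_\mu(V)+o(n)}$.

### C. The Proportional Regime: Exact Overlap Gaps

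The proof of Theorem 2 loses a factor $e^{O(d)}$, which is too large when $d=\Theta(n)$. For pairs, we remove this loss. The expected number of feasible points in $\mathcal T_{n,k}$ is
$$w_k\triangleq2^k\binom nk\prod_{i\le d}p\big(\kappa_i\sqrt{n/k}\big).$$

**Theorem 3.** *There is an absolute constant $\eta>0$, and for each $s<s_0$ there is an $\alpha_0(s)>0$, with the following property. If $1\le d\le\alpha_0(s)n$ and $\|c\|_1\le s$, then for every $1\le k\le n/2$,*
$$\eta\min\{1,w_k\}\le\mathbb P[\mathcal E_k]\le\min\{1,w_k\}.$$
*The upper bound needs no assumption on $d$ or $c$.*

By Theorem 1, $s_0$ cannot be replaced by a larger number.

Call $\beta\in(0,\frac12]$ *realized* if $\mathcal E_{\lfloor\beta n\rfloor}$ holds w.h.p. Call it *forbidden* if, for some $\epsilon>0$, w.h.p. no $\mathcal E_k$ with $|k/n-\beta|\le\epsilon$ holds.

A *non-uniform SBP* has finitely many classes of constraints. Class $j$ consists of $(\alpha_j+o(1))n$ constraints with margin $\tau_j$, where $\alpha_j>0$ and $\tau_j\in(0,1)$ are fixed. Set $\Lambda(\beta)\triangleq\sum_j\alpha_j\ell(\tau_j/\sqrt\beta)$.

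**Corollary 2.** *In a non-uniform SBP, $\beta$ is forbidden if $g(\beta)<\Lambda(\beta)$. It is realized if $g(\beta)>\Lambda(\beta)$, provided that*
$$\sum_j\alpha_j<\alpha_0(4/5)\qquad\text{and}\qquad\sum_j\alpha_j\log_2(1/\tau_j)<4/5. \tag{2}$$

**Corollary 3.** (a) *Consider the SBP with density $\alpha$ and a sufficiently small fixed margin $\kappa$. Let*
$$\alpha_{\rm gap}(\kappa)\triangleq\inf_{0<\beta\le1/2}\frac{h(\beta)+\beta}{\ell(\kappa/\sqrt\beta)}.$$
*If $\alpha<\alpha_{\rm gap}(\kappa)$, every $\beta\in(0,\frac12]$ is realized. If $\alpha>\alpha_{\rm gap}(\kappa)$, some $\beta$ is forbidden. As $\kappa\to0$,*
$$\alpha_{\rm gap}(\kappa)=\Big(\frac2{\Phi^*}+o(1)\Big)\kappa^2\log\frac1\kappa,\qquad\Phi^*\triangleq\max_{K>0}K^2\log\frac1{p(K)} .$$

(b) *For every $r$, there are a non-uniform SBP and numbers $\frac12=y_0>x_1>y_1>\dots>x_r>y_r>0$ such that every $x_j$ is forbidden and every $y_j$ is realized.*

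Numerically, $2/\Phi^*\approx5.2$. By comparison, the expected number of pairs at any given distance is at least $2^np(\kappa)^{2d}$, by Lemma 2 below. It therefore detects no gap until $\alpha\ge1/(2\ell(\kappa))$, which is of order $1/\log(1/\kappa)$. Part (a) shows that, on a single instance, pairs already reach the scale obtained with large tuples in [12].

**Proof Idea.** We first find the difference $v$ in (1), and then the common part $u$. Given $v$, the search for $u$ is a fresh instance of the CSP with non-uniform margins, even when the original margins are equal. One second moment estimate handles both steps. It holds uniformly in the margins and the sparsity.

## IV. Future Work

Our constant $\alpha_0$ is not explicit, so we do not know the largest margin for which Corollary 3(a) holds. In the proportional regime, we leave open loads above $s_0$ and exact thresholds for $m\ge3$. Our gaps concern a single instance, and we claim no algorithmic hardness from them. A version of Theorem 2 for correlated instances would be the natural next step.

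## V. Proofs

### A. Auxiliary Results

We use the following standard counting facts [17]. For $\beta\le\frac12$, we have $\sum_{k\le\beta n}\binom nk\le2^{nh(\beta)}$. Strings of length $n$ over a fixed alphabet have $n^{O(1)}$ possible empirical laws. Each such law $\nu$ is attained by $2^{nH(\nu)-O(\log n)}$ strings.

**Lemma 1.** (a) *Let $Z,Z'\sim\gamma_Q$ be jointly Gaussian, with $Q\succ0$ and $\mathbb E[ZZ'^\top]=R$. Put $\Gamma=Q-R^\top Q^{-1}R$. For a closed symmetric convex set $B$ with $\gamma_Q(B)>0$,*
$$\frac{\mathbb P[Z,Z'\in B]}{\gamma_Q(B)^2}\le\frac{\gamma_\Gamma(B)}{\gamma_Q(B)}\le\Big(\frac{\det Q}{\det\Gamma}\Big)^{1/2}.$$

(b) *If $Y$ is a sum of at most $k$ independent uniform signs and $0\le t<\frac12$, then $\mathbb E[e^{tY^2/k}]\le(1-2t)^{-1/2}$.*

(c) *If $F$ is a Lipschitz function of independent standard Gaussians, then, for an absolute constant $C$,*
$$\operatorname{Var}F\le C\sum_j\frac{\|\partial_jF\|_2^2}{1+\log(\|\partial_jF\|_2/\|\partial_jF\|_1)}.$$

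*Proof.* Given $Z$, the vector $Z'$ is Gaussian with covariance $\Gamma$. Anderson's inequality [18] states that $\gamma_\Gamma(B+x)\le\gamma_\Gamma(B)$ for all $x$. This gives the first bound in (a). The second follows by comparing densities, since $\Gamma\preceq Q$.

For (b), take an independent $Z\sim\mathcal N(0,1)$. Then $\mathbb E[e^{tY^2/k}]=\mathbb E[e^{\sqrt{2t/k}\,ZY}]\le\mathbb E[e^{tZ^2}]$.

Part (c) is the Gaussian form of Talagrand's inequality [19], [20]. □

The next lemma is uniform in the margin. Let $q_K(\rho)\triangleq\mathbb P[|Z|\le K,|Z'|\le K]$ for standard normals with correlation $\rho$. This function is even in $\rho$.

**Lemma 2.** *There is a function $\psi:[0,1]\to[0,1]$, continuous on $(0,1)$, such that*
$$p(K)^2\le q_K(\rho)\le p(K)^{2-\psi(\rho)}\qquad\text{for all }K>0,\ \rho\in[0,1].$$
*Moreover:*

(i) $\psi(\rho)\le\frac53\rho^2$ *on* $[0,\frac12]$;

(ii) $\psi(\rho)<\rho$ *on* $(0,1)$;

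(iii) $1-\psi(\rho)\ge\frac13(1-\rho)^{3/4}$ *on* $[\frac45,1]$.

*Proof.* Set $\psi(0)=0$ and $\psi(1)=1$. For $0<\rho<1$, write $p=p(K)$ and $q=q_K(\rho)$, and define
$$t=\sqrt{1-\rho^2},\quad\lambda=\min\Big\{\rho^2,\frac2\pi\arcsin\rho\Big\},\quad x_0=1+\frac{1/t-1}\lambda,\quad\psi=\frac{\log(1/t)}{\log x_0}.$$
The indicator of $[-K,K]$ has no Hermite component of degree one, so $q-p^2\le\rho^2p(1-p)$. The bivariate normal density $\varphi_\rho$ satisfies $\partial_\rho\varphi_\rho=\partial_x\partial_y\varphi_\rho$. Integrating over $[-K,K]^2$ gives
$$\frac{dq}{d(\arcsin\rho)}=\frac1\pi\Big(e^{-K^2/(1+\rho)}-e^{-K^2/(1-\rho)}\Big).$$
This is nonnegative and increasing in $\rho$. Hence $q\ge p^2$, and convexity gives $q-p^2\le\frac2\pi(\arcsin\rho)\,p(1-p)$. Together with Lemma 1(a), these bounds yield
$$q/p^2\le\min\{1/t,\ 1+\lambda(1/p-1)\}.$$
If $1/p\ge x_0$, the first bound equals $x_0^\psi\le p^{-\psi}$. Otherwise, note that $L\mapsto\log(1+\lambda(e^L-1))$ is convex and agrees with $\psi L$ at $L=0$ and $L=\log x_0$. So the second bound is at most $p^{-\psi}$.

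For (i), the inequality $\lambda\le1-t^2$ gives $x_0\ge1+\frac1{t(1+t)}\ge\frac32$. Also $\log(1/t)\le\frac{\rho^2}{2(1-\rho^2)}\le\frac23\rho^2$. Since $\log\frac32>\frac25$, we obtain (i), and hence (ii) on $(0,\frac12]$.

For larger $\rho$, the weighted AM–GM inequality gives $tx_0=t+(1-t)/\lambda\ge\lambda^{-(1-t)}$. Since $1-t\ge\sqrt t\log(1/t)$,
$$1/\psi\ge1+\sqrt t\,\log(1/\lambda). \tag{3}$$
On $[\frac12,\frac45]$ we have $\sqrt t\ge\frac34$, so $1/\psi\ge1+\frac32\log(1/\rho)>1/\rho$. The last step holds because $1+\frac32\log y-y$ is concave, zero at $y=1$, and positive at $y=2$.

On $[\frac45,1)$ we have $t\le\frac35$ and $\log(1/\lambda)\ge1-\lambda\ge\frac2\pi\arcsin t\ge\frac2\pi t$. So (3) gives
$$\frac1\psi-1\ge\frac2\pi t^{3/2}>\frac{25}{36}t^2\ge\frac{t^2}{\rho(1+\rho)}=\frac1\rho-1 .$$
This completes (ii). The first inequality also gives $1-\psi\ge\frac13t^{3/2}$, which implies (iii). □

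### B. Proof of Theorem 1

A fixed nonzero $x\in\{-1,0,1\}^n$ satisfies constraint $i$ with probability at most $\min\{1,\kappa_i\sqrt n\}\le\sqrt n\,2^{-c_in}$. It is therefore feasible with probability at most $2^{-sn+o(n)}$.

Fix $\beta<\beta^*(s)$. Then $g(\beta)<s$ or $1+h(\beta)<2s$.

- In the first case, there are at most $2^{ng(\beta)}$ points in $\bigcup_{1\le k\le\beta n}\mathcal T_{n,k}$, and w.h.p. none is feasible.
- In the second case, there are at most $2^{n(1+h(\beta))}$ pairs at distance between $1$ and $\beta n$. The vectors in (1) are nonzero and have disjoint supports. So each pair consists of solutions with probability at most $2^{-2sn+o(n)}$.

In both cases, the minimum distance exceeds $\beta n$ w.h.p.

For existence, let $k/n\to\beta\in(0,\frac12]$. The limiting pattern $\mu$ gives mass $\frac{1-\beta}2$ to each of $\pm(1,1)$ and mass $\frac\beta2$ to each of $\pm(1,-1)$. Its entropy $H_\mu(V)$ equals

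- $1$ on the two coordinate axes;
- $g(\beta)$ on the line spanned by $(1,-1)$;
- $g(1-\beta)\ge g(\beta)$ on the line spanned by $(1,1)$;
- $1+h(\beta)$ on every other line and on $\mathbb R^2$.

Consequently,
$$\min_{V\ne\{0\}}H_\mu(V)/\dim V=f(\beta). \tag{4}$$
If $\beta>\beta^*(s)$, Theorem 2(b) shows that $\mathcal E_k$ holds w.h.p. The case $\beta>\frac12$ follows by symmetry. □

### C. Proof of Theorem 2

The argument applies equally along any subsequence of $n$. Below, $C$ denotes constants that do not depend on $n$, $i$, or the margins.

Let $\mathcal A_n$ be the set of matrices with pattern $\mu_n$. It is invariant under sign changes of columns, and $|\mathcal A_n|=2^{nH(\mu)+o(n)}$. All $A\in\mathcal A_n$ have the same Gram matrix $Q_n=AA^\top/n$, and $Q_n\to Q\succ0$. Put
$$z_i=AX_i/\sqrt n\sim\gamma_{Q_n},\qquad B_i=\prod_{a\le m}[-\kappa_i^a,\kappa_i^a].$$
Then $T$ counts the $A\in\mathcal A_n$ with $z_i\in B_i$ for all $i$.

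**Part (a).** The quantities $H_\mu(V)$ and $\operatorname{cost}_n(V)$ depend only on the partition of $\Sigma_m$ induced by $P_V$ and on the family of bases for $V$. Hence $\Delta_n$ is always attained on one fixed finite list of subspaces. Let $V$ be a minimizer from this list.

For each $i$, scan $a\in[m]$ in order of non-increasing $\kappa_i^a$. Keep $a$ if $P_Ve_a$ is outside the span of the vectors kept so far. This produces a basis $S_i$ for $V$. Each $P_Ve_b$ is a combination of those $P_Ve_a$ with $a\in S_i$ and $\kappa_i^a\ge\kappa_i^b$.

Write $P_Vz_i=\sum_{a\in S_i}y_{ia}P_Ve_a$. If $A$ is counted by $T$, then
$$|y_{ia}|\le C\kappa_i^a\qquad\text{for all }i\le d,\ a\in S_i. \tag{5}$$
The covariance of $(y_{ia})_{a\in S_i}$ is at least $C^{-1}I$. So (5) has probability at most
$$C^d\prod_{i\le d}\prod_{a\in S_i}\min\{1,\kappa_i^a\}\le C^d\,2^{-n\operatorname{cost}_n(V)}.$$

The event (5) depends on $A$ only through $P_VA$. To count these matrices, draw $n$ independent columns from the image of $\mu_n$ under $P_V$. This law is symmetric, so each $P_VA$ is drawn with probability exactly $2^{-nH_{\mu_n}(V)}$. There are thus at most $2^{nH_{\mu_n}(V)}$ such matrices. A union bound gives $\mathbb P[T\ge1]\le2^{n\Delta_n+o(n)}$.

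**Part (b).** Let $A,A'$ be independent and uniform in $\mathcal A_n$. Put $R=AA'^\top/n$ and $\Gamma=Q_n-R^\top Q_n^{-1}R$. By Lemma 1(a),
$$\frac{\mathbb E[T^2]}{\mathbb E[T]^2}\le\mathbb E[\mathcal L],\qquad\mathcal L\triangleq\prod_{i\le d}\frac{\gamma_\Gamma(B_i)}{\gamma_{Q_n}(B_i)} .$$

*Nearly orthogonal tuples.* Fix a small $\delta>0$. If $\|R\|_F\le\delta$, the determinant bound gives $\mathcal L\le\exp(Cd\|R\|_F^2)$. Each $nR_{ab}$ is distributed as a sum of $n$ independent signs. By Hölder's inequality and Lemma 1(b),
$$\mathbb E\big[\mathcal L;\ \|R\|_F\le\delta\big]\le(1-2Cm^2d/n)^{-1/2}=1+o(1).$$

*The remaining tuples.* Group the pairs with $\|R\|_F>\delta$ by the joint empirical law of their columns. There are polynomially many groups. Let $t_n$ be the largest contribution of a group to $\mathbb E[\mathcal L]$, and let $\nu_n$ be its law. It suffices to show that $\limsup\frac1n\log t_n<0$.

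Pass to a subsequence that attains this limit superior and along which $\nu_n\to\nu$. The corresponding $R$ and $\Gamma$ converge to some $R_\infty\neq0$ and $\Gamma_\infty$. Let $V=\ker\Gamma_\infty$.

Suppose that $S$ is a basis for $V$. No nonzero $w\in V$ vanishes on $S$, because $w_a=\langle w,P_Ve_a\rangle$. The principal submatrix of $\Gamma_\infty$ on $[m]\setminus S$ is therefore positive definite. For large $n$, density bounds give
$$\gamma_\Gamma(B_i)\le C\prod_{a\notin S}\min\{1,\kappa_i^a\},\qquad\gamma_{Q_n}(B_i)\ge C^{-1}\prod_{a\le m}\min\{1,\kappa_i^a\}.$$
Choosing the cheapest $S$ for each $i$ yields
$$\mathcal L\le C^d\,2^{n\operatorname{cost}_n(V)}, \tag{6}$$
where $\operatorname{cost}_n(\{0\})=0$.

Now draw a pair from $\nu$ and multiply both members by one independent uniform sign. Call the result $(\xi,\xi')$. Both marginals equal $\mu$, and $H(\xi,\xi')\ge H(\nu)$ by concavity. Let $\mathcal I$ be the mutual information of $\xi$ and $\xi'$. The group has probability at most
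$$2^{n(H(\nu)-2H(\mu))+o(n)}\le2^{-n\mathcal I+o(n)}. \tag{7}$$
We have $\mathcal I>0$, because $\xi,\xi'$ are centered and $\mathbb E[\xi\xi'^\top]=R_\infty\ne0$. If $V=\{0\}$, then (6) and (7) already show that $t_n$ is exponentially small.

Otherwise, for every $w\in V$,
$$\mathbb E\big[(\langle w,\xi'\rangle-\langle Q^{-1}R_\infty w,\xi\rangle)^2\big]=w^\top\Gamma_\infty w=0 .$$
Thus $P_V\xi'$ is a function of $\xi$, and so $\mathcal I\ge H_\mu(V)$. Now (6) and (7) give $t_n\le2^{-n\Delta_n+o(n)}$, which is again exponentially small.

Hence $\mathbb E[\mathcal L]\le1+o(1)$. Finally, $\mathbb P[T\ge1]\ge\mathbb E[T]^2/\mathbb E[T^2]\to1$. □

### D. Proof of Theorem 3

We need the following estimate, which is proved in Section V-F.

**Proposition 1.** *There are absolute constants $\bar\alpha>0$ and $C_1\ge1$ with the following property. Let $1\le k\le N$, $d\le\bar\alpha N$, and $K_1,\dots,K_d>0$. For independent $X_i\sim\mathcal N(0,I_N)$, let $W$ count the $v\in\mathcal T_{N,k}$ with $|\langle v,X_i\rangle|\le K_i\sqrt k$ for all $i$. Then*
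$$\mathbb E[W^2]\le C_1\big(\mathbb E[W]+\mathbb E[W]^2\big).$$

Let $W$ count the feasible points of $\mathcal T_{n,k}$, so that $\mathbb E[W]=w_k$. The upper bound in the theorem follows from (1) and Markov's inequality. For the lower bound, we consider two cases.

**Case $k\le\beta_0n$.** Discard any constraints with infinite margin. Take $\alpha_0\le\min\{\bar\alpha/2,(s_0-s)/4\}$. Then $N\triangleq n-k\ge s_0n$ satisfies
$$d\le\bar\alpha N,\qquad N\ge n\|c\|_1+4d. \tag{8}$$
Call $v\in\mathcal T_{n,k}$ *extendable* if $u\pm v\in\mathcal F$ for some sign vector $u$ on the complement of its support. Let $W'\le W$ count the extendable vectors. Then $\mathcal E_k=\{W'\ge1\}$.

Fix $v$ and condition on its being feasible. Put
$$U_i=1-\frac{|\langle v,X_i\rangle|}{\kappa_i\sqrt n}.$$
Each $U_i$ has a non-decreasing density on $[0,1]$, so it stochastically dominates a uniform variable. Hence $\mathbb E[\log_2(1/U_i)]\le1/\log2<\frac32$. By Markov's inequality, $\prod_iU_i\ge2^{-3d}$ with probability at least $\frac12$.

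Fix such values of the $U_i$. The entries of the $X_i$ outside the support of $v$ are still independent standard Gaussians. The vector $v$ is extendable if some $u$ satisfies $|\langle u,X_i\rangle|\le\kappa_iU_i\sqrt N$ for all $i$. Since $p(K)\ge\frac12\min\{1,K\}$, the expected number of such $u$ is at least
$$2^N\prod_{i\le d}\big(\tfrac12U_i2^{-c_in}\big)\ge2^{N-4d-n\|c\|_1}\ge1,$$
by (8). Apply Proposition 1 to $\mathcal T_{N,N}=\Sigma_N$. By the second moment inequality, such a $u$ exists with probability at least $1/(2C_1)$.

It follows that $\mathbb E[W']\ge w_k/(4C_1)$. Applying Proposition 1 again, now to $W$, gives
$$\mathbb P[\mathcal E_k]\ge\frac{\mathbb E[W']^2}{\mathbb E[W^2]}\ge\frac{w_k}{16C_1^3(1+w_k)}\ge\frac{\min\{1,w_k\}}{32C_1^3}.$$

**Case $\beta_0n<k\le n/2$.** We claim that $\mathbb P[\mathcal E_k]\ge\frac12$ if $\alpha_0$ is small enough. Otherwise, there is a sequence of counterexamples with $d/n\to0$, and hence $n\to\infty$. Along a subsequence, $k/n\to\beta\in[\beta_0,\frac12]$. Since $f(\beta)\ge s_0>s$, this contradicts (4) and Theorem 2(b).

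The theorem follows with $\eta=1/(32C_1^3)$. □

### E. Proofs of the Corollaries

**Proof of Corollary 1.** Any law on $\Sigma_m$ whose disagreement probabilities all equal $\beta$ is nondegenerate. Indeed, its second moment matrix is $2\beta I+(1-2\beta)\mathbf 1\mathbf 1^\top\succ0$. The three entropies in $s_m(\beta)$ are the values of $H_\mu$ at $\mathbb R^m$, $\mathbf 1^\perp$, and $\mathbb R\mathbf 1$. These are the only nonzero subspaces invariant under coordinate permutations.

Suppose that $s<s_m(\beta)$. Let $\mu$ attain the maximum, and put $\phi(V)=H_\mu(V)-s\dim V$. The pair $(P_V\xi,P_{V'}\xi)$ determines $P_{V+V'}\xi$, and each of its members determines $P_{V\cap V'}\xi$. Therefore
$$\phi(V+V')+\phi(V\cap V')\le\phi(V)+\phi(V').$$
So the minimizers of $\phi$ are closed under sums. The largest minimizer is unique, and hence permutation invariant. Since $\phi(\{0\})=0$ and $\phi$ is positive on the three subspaces above, that minimizer is $\{0\}$. Thus $\phi(V)>0$ for all $V\ne\{0\}$. Apply Theorem 2(b) to any patterns $\mu_n\to\mu$.

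Suppose that $s>s_m(\beta)$ and that the conclusion fails for every $\epsilon$. There are only polynomially many patterns. Hence, along a subsequence, some patterns $\mu_n$ occur with probability at least $n^{-O(1)}$ and converge to a law $\mu$ whose disagreement probabilities all equal $\beta$. By concavity, averaging $\mu$ over coordinate permutations cannot decrease any of the three entropies. So one of the three subspaces has $H_\mu(V)<s\dim V$. This contradicts Theorem 2(a). □

**Proof of Corollary 2.** We have $\frac1n\log_2w_k=g(k/n)-\Lambda(k/n)+o(1)$, uniformly for $k/n$ near $\beta$. The first claim follows from Theorem 3 and a union bound over $k$.

For the second claim, let $k=\lfloor\beta n\rfloor$ and
$$F\triangleq\min_{d_H(\sigma,\sigma')=k}\ \max_{i\le d}\ \frac{\max\{|\langle\sigma,X_i\rangle|,|\langle\sigma',X_i\rangle|\}}{\kappa_i\sqrt n}.$$
Then $\mathcal E_k=\{F\le1\}$. For small $\epsilon>0$, multiplying all margins by $1-\epsilon$ preserves (2) and $g(\beta)>\Lambda(\beta)$. Theorem 3 thus gives $\mathbb P[F\le1-\epsilon]\ge\eta$ for large $n$.

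The function $F$ is Lipschitz. Almost everywhere, it agrees locally with a unique linear form $\langle\sigma,X_\iota\rangle/(\kappa_\iota\sqrt n)$. Its derivative in any entry of $X_i$ therefore has absolute value $\mathbb 1\{\iota=i\}/(\kappa_i\sqrt n)$. By symmetry within classes, $\pi_i\triangleq\mathbb P[\iota=i]=O(1/n)$. Lemma 1(c) gives
$$\operatorname{Var}F\le C\sum_{i\le d}\frac{\pi_i/\kappa_i^2}{1+\frac12\log(1/\pi_i)}=O\Big(\frac1{\log n}\Big).$$
By Chebyshev's inequality, $\mathbb E[F]\le1-\epsilon+o(1)$, and then $F\le1$ w.h.p. □

**Proof of Corollary 3.** (a) Let $\Phi(K)=K^2\log(1/p(K))$. This function is positive and continuous, is $O(K)$ near zero, and tends to zero at infinity. With $K=\kappa/\sqrt\beta$,
$$\frac{g(\beta)}{\ell(K)}=\frac{\kappa^2\big(\log(1/\beta)+\vartheta\big)}{\Phi(K)}\qquad\text{for some }\vartheta\in[\log2,\log2e].$$
Choosing $K$ to maximize $\Phi$ gives the asymptotic upper bound.

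For the lower bound, fix $\epsilon>0$. If $K\ge\kappa^\epsilon$, then $\log(1/\beta)\ge2(1-\epsilon)\log(1/\kappa)$. If $K<\kappa^\epsilon$, the ratio is $\Omega(\kappa^{2-\epsilon})$. This proves the asymptotic formula. For small $\kappa$, it shows that every $\alpha<\alpha_{\rm gap}(\kappa)$ satisfies (2). Corollary 2 now gives both threshold claims.

(b) Start with no constraints and $y_0=\frac12$. At step $j$, choose a small $x_j<y_{j-1}$ and add a class with
$$\tau_j=\sqrt{x_j},\qquad\alpha_j=2g(x_j)/\ell(1).$$
Then $\Lambda(x_j)\ge2g(x_j)$, and later steps only increase $\Lambda$. The new class adds $O(x_j\log^2(1/x_j))$ to both sums in (2), and to $\Lambda$ uniformly on $(0,\frac12]$. For small $x_j$, it therefore preserves (2) and the inequalities $\Lambda(y_i)<g(y_i)$ for $i<j$.

Since $\Lambda(\beta)=o(\beta)$ as $\beta\to0$, we can then choose $y_j<x_j$ with $\Lambda(y_j)<g(y_j)$. After $r$ steps, apply Corollary 2. □

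### F. Proof of Proposition 1

Put $b=k/N$, $G=\log|\mathcal T_{N,k}|$, and $w=\mathbb E[W]=e^G\prod_ip(K_i)$. Then
$$k\log(2/b)\le G\le k\log(2e/b). \tag{9}$$
Let $v,v'$ be independent and uniform in $\mathcal T_{N,k}$, and let $\rho=|\langle v,v'\rangle|/k$. We have
$$\mathbb E[W^2]=w^2\,\mathbb E[\Pi(\rho)],\qquad\Pi(\rho)\triangleq\prod_{i\le d}\frac{q_{K_i}(\rho)}{p(K_i)^2}.$$
By Lemma 2,
$$w^2\Pi(\rho)\le w^{2-\psi(\rho)}e^{\psi(\rho)G}\le(w+w^2)\,e^{\psi(\rho)G}. \tag{10}$$
Fix an absolute $\delta_0\in(0,\frac15]$ such that
$$\tfrac13\delta^{3/4}\ge4\delta\log(e/\delta)+\delta\qquad\text{for }0<\delta\le\delta_0. \tag{11}$$

**Overlaps above $1-\delta_0$.** Write $\rho=1-\delta$ with $\delta=j/k$. Then $v'$ agrees with $v$ or with $-v$ on at least $k-j$ nonzero entries. Hence
$$\mathbb P[\rho=1-j/k]\le2e^{-G}\binom kj\binom Nj2^j .$$
For $j\ge1$, (9) gives
$$\log\Big[\binom kj\binom Nj2^j\Big]\le j\Big(\log\frac2b+2\log\frac e\delta\Big)\le4\delta\log(e/\delta)\,G .$$
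By Lemma 2(iii) and (11), this value of $\rho$ contributes at most $2e^{-\delta G}\le2\cdot2^{-j}$ to $\mathbb E[e^{\psi(\rho)G}]$. The term $j=0$ contributes $2$. Thus
$$\mathbb E\big[e^{\psi(\rho)G};\ \rho>1-\delta_0\big]\le4. \tag{12}$$

**Remaining overlaps, sparse case.** Define $J(t)=2t^2$ for $0\le t\le\frac14$, and $J(t)=t$ for $t>\frac14$. By Lemma 2(i), (ii) and compactness, there is an absolute $\theta<1$ with $\psi\le\theta J$ on $[0,1-\delta_0]$.

Put $\theta'=(1+\theta)/2$ and $D=\log\frac1{4b}-\frac12$. Choose an absolute $b_0>0$ such that $\theta\log(2e/b)\le\theta'D$ whenever $b<b_0$. Assume now that $b<b_0$.

Given the two supports, $\langle v,v'\rangle$ is a sum of $Y$ independent signs, where $Y$ is the size of their intersection. A fixed set of $r$ coordinates lies in the support of $v'$ with probability at most $b^r$. Expanding in powers of $\cosh\lambda-1$ gives
$$\mathbb E\big[e^{\lambda\langle v,v'\rangle}\big]=\mathbb E\big[(\cosh\lambda)^Y\big]\le\big(1+b(\cosh\lambda-1)\big)^k\le e^{kb(\cosh\lambda-1)}.$$
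Take $\lambda=\log(1+t/b)$. Then $b(\cosh\lambda-1)=\frac t2(1-e^{-\lambda})$, and so
$$\lambda t-b(\cosh\lambda-1)\ge\max\{t\lambda/2,\ t(\lambda-\tfrac12)\}.$$
For $t\le\frac14$, concavity gives $\lambda\ge4t\log(1+\frac1{4b})\ge4tD$. For $t>\frac14$, we have $\lambda-\frac12\ge D$. The Chernoff bound therefore yields
$$\mathbb P[\rho\ge t]\le2e^{-kDJ(t)}.$$
Since $J$ is increasing and $\rho$ takes finitely many values, $\mathbb P[kDJ(\rho)\ge y]\le2e^{-y}$ for all $y\ge0$. By (9),
$$\mathbb E\big[e^{\psi(\rho)G};\ \rho\le1-\delta_0\big]\le\mathbb E\big[e^{\theta'kDJ(\rho)}\big]\le1+\frac{2\theta'}{1-\theta'}. \tag{13}$$

**Remaining overlaps, dense case.** Assume that $b\ge b_0$, and set $\bar\alpha=b_0\delta_0/2$. Then $d\le\delta_0k/2$. For $\rho\le1-\delta_0$, Lemma 1(a) gives
$$\Pi(\rho)\le(1-\rho^2)^{-d/2}\le e^{d\rho^2/(2\delta_0)}\le e^{k\rho^2/4}.$$
Conditioning on the supports and applying Lemma 1(b), we obtain
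$$\mathbb E\big[\Pi(\rho);\ \rho\le1-\delta_0\big]\le\sqrt2. \tag{14}$$

Combining (10) and (12) with (13) in the sparse case, and with (14) in the dense case, proves the proposition. □
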